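# A Short Proof of the Approximation Theorem for Robust Semidefinite Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider semidefinite programs whose $n\times n$ constraint depends affinely on a perturbation ranging over a product of $N$ Euclidean balls, of dimensions $n_1,\dots,n_N$ and total dimension $l$. Ben-Tal, El Ghaoui and Nemirovski gave an explicit SDP whose solutions are robust feasible, and showed that its level of conservativeness is at most $\min[\sqrt{nN};\sqrt l]$. We give a shorter, self-contained proof. Robust feasibility follows from one substitution. The two estimates of conservativeness, originally proved by separate arguments, follow together from the fact that the trace of a positive semidefinite matrix is at most its rank times its largest eigenvalue. The argument yields the bound $\big(\sum_k\min[n;n_k]\big)^{1/2}$, which never exceeds the original one and can be much smaller.

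## 1 Introduction

### 1.1 Uncertain SDPs and their approximations

We deal with a semidefinite program (SDP)

$$\max\ b^Ty\quad\text{subject to}\quad \mathbf F(y,\delta)=F_0(y)+\sum_{i=1}^l\delta_iF_i(y)\succeq0, \tag{1}$$

where the real symmetric $n\times n$ matrices $F_i(y)$ are affine in $y\in\mathbf R^m$, and $\delta$ is an unknown element of a given set $\mathcal D$. A decision $y$ is *robust feasible* if the constraint holds for all $\delta\in\mathcal D$. Since this property is NP-hard to verify in general (see the survey [3]), one replaces it by a tractable condition. Two things must then be proved.

- *Safety.* Every decision accepted by the condition is robust feasible.
- *Quality.* Every decision that withstands a moderate enlargement of $\mathcal D$ is accepted.

For products of balls, both were established by Ben-Tal, El Ghaoui and Nemirovski [1, Theorems 2.1 and 2.2]. We take this two-part statement as the main theorem of [1], and reprove it with no additional assumptions, using only elementary linear algebra. The sufficient condition for rational perturbations in [1, Section 3] is a separate result, and is not our subject.

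Later work has clarified the case when $\mathcal D$ is a cube. The matrix cube theorem of Ben-Tal and Nemirovski [2] gives a factor of order $\sqrt\mu$, where $\mu$ bounds the ranks of the perturbation matrices. Helton, Klep, McCullough and Schweighofer [4] determined the sharp constant in terms of the matrix size, and Passer, Shalit and Solel [5] did so in terms of the number of parameters. None of these results is needed below. For general blocks, the simplest earlier proof we know is that of [1].

### 1.2 Problem definition

Partition $\{1,\dots,l\}$ into nonempty sets $\mathcal I_1,\dots,\mathcal I_N$ of sizes $n_1,\dots,n_N$, and write $u^k=(u_i)_{i\in\mathcal I_k}$ for the blocks of $u\in\mathbf R^l$. Given $\rho\ge0$, the perturbation set is

$$\mathcal D=\rho\mathcal B,\qquad \mathcal B=\left\{u\in\mathbf R^l\ \middle|\ \|u^k\|_2\le1,\ k=1,\dots,N\right\}. \tag{2}$$

For $\kappa\ge1$, let

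$$\mathcal X_{\kappa\mathcal D}=\left\{y\ \middle|\ \mathbf F(y,\delta)\succeq0\ \text{ for all }\delta\in\kappa\mathcal D\right\}.$$

The *robust counterpart* of (1) is the problem of maximizing $b^Ty$ over $\mathcal X_{\mathcal D}$. Throughout, we abbreviate

$$A_0=F_0(y),\qquad A_i=\rho F_i(y),\quad i=1,\dots,l.$$

Thus $y\in\mathcal X_{\kappa\mathcal D}$ if and only if $A_0+\kappa\sum_{i=1}^lu_iA_i\succeq0$ for all $u\in\mathcal B$.

Section 2 contains the whole proof, followed by a comparison with [1]. Section 3 illustrates the resulting bound on two examples.

## 2 Affine perturbations

The approximation introduced in [1] is the following SDP, in the variables $y$ and symmetric $n\times n$ matrices $S_k,Q_k$:

$$\begin{array}{ll}
&\max\ b^Ty\quad\text{subject to}\\[4pt]
(a)&\begin{bmatrix}S_k&A_{i_1}&\cdots&A_{i_{n_k}}\\ A_{i_1}&Q_k&&\\ \vdots&&\ddots&\\ A_{i_{n_k}}&&&Q_k\end{bmatrix}\succeq0,\qquad \{i_1,\dots,i_{n_k}\}=\mathcal I_k,\quad k=1,\dots,N;\\[4pt]
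(b)&\displaystyle\sum_{k=1}^N(S_k+Q_k)\preceq2A_0.
\end{array} \tag{3}$$

Let $\mathcal X$ be the set of those $y$ which extend to a feasible solution of (3). In terms of quadratic forms, (3.a) says that

$$\xi^TS_k\xi+\sum_{i\in\mathcal I_k}\left(2\eta_i^TA_i\xi+\eta_i^TQ_k\eta_i\right)\ge0\qquad\text{for all }\xi,\eta_i\in\mathbf R^n. \tag{4}$$

**Theorem 2.1** *For the affinely perturbed program (1) with perturbation set (2), the approximation (3) is safe: $\mathcal X\subseteq\mathcal X_{\mathcal D}$.*

**Proof.** Take a feasible solution of (3) and $u\in\mathcal B$, and put $\eta_i=u_i\xi$ in (4). Since $Q_k\succeq0$ by (3.a), and $\|u^k\|_2\le1$, we get

$$S_k+Q_k+2\sum_{i\in\mathcal I_k}u_iA_i\succeq0.$$

Summing over $k$ and using (3.b) gives $A_0+\sum_iu_iA_i\succeq0$. ∎

### 2.1 Quality of approximation

As in [1], the *level of conservativeness* of (3) is

$$\lambda=\inf\{\kappa\ge1:\ \mathcal X_{\kappa\mathcal D}\subseteq\mathcal X\}.$$

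We bound it in terms of

$$r_k=\min[n;n_k],\qquad r=\sum_{k=1}^Nr_k.$$

Note that $r\le nN$ and $r\le l$.

**Theorem 2.2** *For the affinely perturbed program (1) with perturbation set (2), one has $\mathcal X_{\sqrt r\,\mathcal D}\subseteq\mathcal X$. In particular,*

$$\lambda\le\sqrt r\le\min\left[\sqrt{nN};\sqrt l\right].$$

**Proof.** Let $y\in\mathcal X_{\sqrt r\,\mathcal D}$. Since $\mathcal B=-\mathcal B$,

$$-A_0\preceq\sqrt r\sum_{i=1}^lu_iA_i\preceq A_0\qquad\text{for all }u\in\mathcal B. \tag{5}$$

We show that any symmetric matrices obeying (5) admit $S_k,Q_k$ satisfying (3.a) and (3.b).

$1^0$. Suppose first that $A_0=I$, and set

$$t_k=\frac{r_k}{r},\qquad Q_k=t_kI,\qquad S_k=\frac1{t_k}\sum_{i\in\mathcal I_k}A_i^2.$$

The left-hand side of (4) equals $t_k^{-1}\sum_{i\in\mathcal I_k}\|A_i\xi+t_k\eta_i\|_2^2$, so (3.a) holds. As $\sum_kQ_k=I$, it remains to prove $\sum_kS_k\preceq I$.

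Fix $\xi\in\mathbf R^n$, and let $M_k$ be the $n\times n_k$ matrix with columns $A_i\xi$, $i\in\mathcal I_k$. Let $u^k$ be a unit eigenvector of $M_k^TM_k$ for its largest eigenvalue. Since $M_k^TM_k$ has rank at most $r_k$,

$$\xi^TS_k\xi=\frac r{r_k}\operatorname{Tr}(M_k^TM_k)\le r\|M_ku^k\|_2^2. \tag{6}$$

For $k=2,\dots,N$ in turn, change the sign of $u^k$ if necessary, so that $M_ku^k$ has nonnegative inner product with $\sum_{j<k}M_ju^j$. The vector $u$ with blocks $u^k$ lies in $\mathcal B$, and

$$\sum_k\xi^TS_k\xi\ \le\ r\sum_k\|M_ku^k\|_2^2\ \le\ r\Big\|\sum_kM_ku^k\Big\|_2^2\ =\ \Big\|\sqrt r\sum_iu_iA_i\xi\Big\|_2^2\ \le\ \|\xi\|_2^2.$$

The three inequalities come from (6), the choice of signs, and (5), respectively. This settles the case $A_0=I$.

$2^0$. The general case follows by congruence. By (5), the matrices $A_0\pm\sqrt rA_i$ are positive semidefinite, and hence so is $A_0$. A vector in the kernel of a sum of positive semidefinite matrices lies in the kernel of each summand. Therefore $\operatorname{Ker}A_0\subseteq\operatorname{Ker}A_i$.

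Let $R=A_0^{1/2}$, let $R^+$ be its pseudoinverse, and put $G_i=R^+A_iR^+$. The kernel inclusion and the symmetry of $A_i$ give $A_i=RG_iR$, while (5) gives

$$\pm\sqrt r\sum_iu_iG_i\preceq R^+A_0R^+\preceq I\qquad\text{for all }u\in\mathcal B.$$

By $1^0$, there are matrices $S_k,Q_k$ satisfying (3.a) and (3.b) for the data $I,G_1,\dots,G_l$. Then $RS_kR$ and $RQ_kR$ satisfy them for $A_0,A_1,\dots,A_l$. ∎

### 2.2 Comparison with earlier results

Several ingredients above are taken from [1]: the program (3), the normalization $A_0=I$, and certificates of the form $Q_k=t_kI$, $S_k=t_k^{-1}\sum_{i\in\mathcal I_k}A_i^2$. Our successive choice of signs is the familiar deterministic version of the random signs used there. Evaluating a matrix inequality at a vector built from the perturbation is the usual easy direction of a Lagrange relaxation, as in [1, Section 3.2].

The simplifications are the following.

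- *Safety.* In [1], the matrices $F_0,S_k,Q_k$ are made positive definite and rescaled. A chain of estimates involving $S_k^{\pm1/2}$ and $Q_k^{\pm1/2}$ follows, with three applications of the Cauchy–Schwarz inequality. The substitution $\eta_i=u_i\xi$ replaces all of this.

- *One argument for both bounds.* In [1], the bound $\sqrt l$ is obtained with $t_k=n_k/l$, by selecting the longest column of each $M_k$ and averaging over signs. The bound $\sqrt{nN}$ is obtained separately with $t_k=1/N$, by selecting a long row of $[M_1\ \cdots\ M_N]$ and building a second perturbation from it. The spectral norm of $M_k$ dominates the lengths of both its columns and its rows, so the single inequality (6) does the work of both cases. It also lets each block use the smaller of its two dimensions, which accounts for the better constant.

- *No limiting arguments.* The proofs in [1] handle singular matrices by regularization. Here Theorem 2.1 needs no such step, and Theorem 2.2 produces an explicit certificate for singular $F_0(y)$ as well, at the factor $\sqrt r$ itself.

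## 3 Examples

These examples play no part in the proof.

### 3.1 Blocks of unequal sizes

Suppose that there is one block of dimension $n^2$, together with $n$ scalar blocks. Then $nN=l=n^2+n$, while $r=2n$. The bound of [1] is $\sqrt{n^2+n}$, and Theorem 2.2 gives $\sqrt{2n}$. The ratio of the two bounds is therefore unbounded.

### 3.2 An instance attaining the bound

Fix any block sizes, and let $n=2^l$, so that $r=l$. We use anticommuting matrices, a standard source of extremal examples (see [5]). With

$$Z=\begin{bmatrix}1&0\\0&-1\end{bmatrix},\qquad J=\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad \Gamma_i=Z^{\otimes(i-1)}\otimes J\otimes I_2^{\otimes(l-i)},$$

the $\Gamma_i$ are symmetric, $\Gamma_i^2=I$, and $\Gamma_i\Gamma_j=-\Gamma_j\Gamma_i$ for $i\ne j$. Take $\rho=1$, a scalar variable $y$, $F_0(y)=yI$, and $F_i=\sqrt{n_k}\,\Gamma_i$ for $i\in\mathcal I_k$. Then

$$\Big(\sum_iu_iF_i\Big)^2=\Big(\sum_kn_k\|u^k\|_2^2\Big)I,$$

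so that $\mathcal X_{\kappa\mathcal D}=[\kappa\sqrt l,\infty)$.

For a feasible solution of (3), the choice $\eta_i=-\Gamma_i\xi/\sqrt{n_k}$ in (4) gives

$$S_k+\frac1{n_k}\sum_{i\in\mathcal I_k}\Gamma_iQ_k\Gamma_i\succeq2n_kI.$$

Hence $\operatorname{Tr}(S_k+Q_k)\ge2n_kn$, and taking traces in (3.b) yields $y\ge l$. It follows that $\lambda\ge\sqrt l$, so $\lambda=\sqrt r$ for this instance.

## 4 Concluding Remarks

For affine perturbations in a product of Euclidean balls, we have proved

$$\mathcal X_{\sqrt r\,\mathcal D}\subseteq\mathcal X\subseteq\mathcal X_{\mathcal D},\qquad r=\sum_{k=1}^N\min[n;n_k].$$

These inclusions contain Theorems 2.1 and 2.2 of [1]. The factor $\sqrt r$ is attained in Section 3.2, but it is not optimal for every choice of dimensions. With many scalar blocks and a fixed matrix size, for instance, the matrix cube theorem [2] gives a better bound, independent of $N$.
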